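\documentclass[reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\obs}[1]{\langle u,\theta^{(#1)}\rangle_{H^1(0,T;L^2(\omega))}}

\begin{document}

\title{An elementary proof of the control-based source reconstruction formula for fractional heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garc\'ia, Vidal and Zamorano reconstructed the spatial factor of a source $f(x)\sigma(t)$ in the fractional heat equation on an interval from interior measurements, given a family of null controls and solutions of the associated Volterra equations. We prove their formula using only scalar linear differential equations, Fubini's theorem and Parseval's identity. Every measurement in the formula is an explicit multiple of the Fourier coefficient being sought, and the formula is the integral of a total derivative. Separately, we construct the controls when the order $s$ lies in $(1/2,1)$ and the observation set has nonempty interior, so that no controllability theorem has to be quoted. The Volterra equations are solvable when $\sigma(0)\neq0$, and may have no solution otherwise.
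\end{abstract}

\section{Introduction}

\subsection{The inverse problem}
An inverse source problem asks for the forcing term of an equation when its solution is known on only part of the domain. Let $\Omega=(-1,1)$, $T>0$ and $0<s<1$, and consider
\begin{align}\label{heat}
\begin{cases}
\partial_t u+(-\partial_x^2)^s u=f(x)\sigma(t)&\text{in }\Omega\times(0,T),\\
u=0&\text{in }(\R\setminus\Omega)\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega.
\end{cases}
\end{align}
Here $\sigma\in W^{1,\infty}(0,T)$ is known. The function $f\in L^2(\Omega)$ is to be found from the values of $u$ and $u_t$ on $\omega\times(0,T)$, where $\omega\subset\Omega$ is measurable.

The main theorem of Garc\'ia, Vidal and Zamorano \cite[Theorem 3.1]{GVZ} gives a formula for the $n$th Fourier coefficient $f_n$ when $s\in(1/2,1)$ and $\sigma(T)\ne0$. For each $\tau\in(0,T]$, one takes a control that drives the $n$th eigenfunction to zero in time $\tau$, transforms it by a Volterra equation, and pairs the result with the data. The formula is a weighted combination of these measurements. This article contributes the following.

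\begin{enumerate}
\item We give a short proof of that theorem, for every choice of the null controls and of the Volterra solutions. One scalar computation shows that the measurement with horizon $\tau$ equals $-e^{-\lambda_n\tau}f_n$, where $\lambda_n$ is the $n$th eigenvalue. The formula then follows from the fundamental theorem of calculus. In particular, a single horizon already determines $f_n$.

\item The controls are part of the hypotheses of the theorem, and \cite{GVZ} obtains their existence from the null controllability of the equation. Under the same assumptions, namely that $s>1/2$ and $\omega$ has nonempty interior, we construct them directly by a two-term recursion.
\end{enumerate}

\subsection{State of the art}
The combination of controls and Volterra equations for source reconstruction goes back to Yamamoto \cite{Yam}, who treated a hyperbolic problem. It was carried over to the heat equation in \cite{GOT}, to the Stokes system in \cite{GMO}, and to \eqref{heat} in \cite{GVZ}.

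The proof in \cite{GVZ} is the only earlier one we know for \eqref{heat}. It introduces an auxiliary evolution $w$ with initial state $f$, and writes $u=Kw$ by Duhamel's principle, where $K$ is a convolution operator. It then evaluates the equation at $t=T$, applies a nonlocal integration by parts formula, tests the equation for $w$ against the controlled state, and passes to the adjoint of $K$. A regularity theorem for $u_t$ is quoted to support these steps.

Of all this we keep only the exchange of integrals behind the formula for $K^*$, applied to scalar functions. The closest earlier statement is \cite[(3.13)]{GVZ}, which yields our identity \eqref{one} once $w$ is expanded in eigenfunctions. The simplification is that \eqref{one} can be read off from the moment equations of the control, in the sense of Fattorini and Russell \cite{FR}, and that the partial differential equation is not needed after that.

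Null controllability for $s>1/2$ is due to Biccari and Hern\'andez-Santamar\'ia \cite{BH}. Their proof uses the spectral asymptotics of Kwa\'snicki \cite{Kwa}, an eigenvalue gap, an inequality for sums of exponentials, and a uniform lower bound for the eigenfunctions on $\omega$. We only have to control one eigenfunction at a time, and this requires none of these results. The classical ideas that we use instead are credited in Section \ref{sec-4}.

\subsection{Outline of the article}
Section \ref{sec-2} fixes the definitions and writes the equations in Fourier coefficients. Section \ref{sec-3} proves the reconstruction formula. Section \ref{sec-4}, which is not used in that proof, deals with the existence of the controls and of the Volterra solutions. Section \ref{sec-5} contains final comments.

\section{Preliminary results}\label{sec-2}
Functions are real-valued, and functions on $\omega$ or $\Omega$ are extended by zero to $\R$.

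\subsection{Fractional Laplacian}
Let $H_0^s(\Omega)$ consist of the functions in $H^s(\R)$ that vanish outside $\Omega$, and let $H^{-s}(\Omega)$ be its dual. The operator $(-\partial_x^2)^s$ with zero exterior condition is defined by the form
\begin{align}\label{form}
\mathcal F(v,z)=\frac{C_s}{2}\int_\R\int_\R\frac{(v(x)-v(y))(z(x)-z(y))}{|x-y|^{1+2s}}\,dx\,dy,\qquad v,z\in H^s_0(\Omega).
\end{align}
The constant $C_s>0$ is such that $\mathcal F(v,v)=\int_\R|\xi|^{2s}|\widehat v(\xi)|^2d\xi$ for the unitary Fourier transform; see \cite{NPV}. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues, and let $\{\varphi_k\}_{k\in\N}$ be an associated orthonormal basis of $L^2(\Omega)$. We write $v_k=(v,\varphi_k)_{L^2(\Omega)}$, so that $\mathcal F(v,\varphi_k)=\lambda_kv_k$ for $v\in H_0^s(\Omega)$.

\subsection{Nonlocal heat equation}
Solutions are the usual finite-energy ones. They belong to $L^2(0,T;H_0^s(\Omega))\cap H^1(0,T;H^{-s}(\Omega))$ and satisfy the equation when it is tested against elements of $H_0^s(\Omega)$. Testing \eqref{heat} against $\varphi_k$ gives $u_k'+\lambda_ku_k=f_k\sigma$ with $u_k(0)=0$. Hence
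\begin{align}\label{modes}
u_k(r)=f_k\int_0^r\sigma(r-t)e^{-\lambda_kt}dt,\qquad
u_k'(r)=f_k\Big(\sigma(0)e^{-\lambda_kr}+\int_0^r\sigma'(r-t)e^{-\lambda_kt}dt\Big).
\end{align}
Both expressions are bounded by $C|f_k|$, with $C$ depending only on $\sigma$ and $T$. Therefore $u\in H^1(0,T;L^2(\Omega))$.

Let $n\in\N$ and $0<\tau\le T$. A function $h\in L^2(0,\tau;L^2(\omega))$ is a \emph{null control for $\varphi_n$ in time $\tau$} if the solution of
\begin{align}\label{control}
\begin{cases}
-\partial_t\phi+(-\partial_x^2)^s\phi=h\chi_\omega&\text{in }\Omega\times(0,\tau),\\
\phi=0&\text{in }(\R\setminus\Omega)\times(0,\tau),\\
\phi(\cdot,\tau)=\varphi_n&\text{in }\Omega
\end{cases}
\end{align}
vanishes at $t=0$. Testing against $\varphi_k$ gives $(e^{-\lambda_kt}\phi_k)'=-e^{-\lambda_kt}h_k$ with $\phi_k(\tau)=\delta_{kn}$. Thus $h$ is a null control if and only if it satisfies the moment equations
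\begin{align}\label{moments}
\int_0^\tau e^{-\lambda_kt}h_k(t)\,dt=-e^{-\lambda_n\tau}\delta_{kn},\qquad k\in\N.
\end{align}

\subsection{Volterra integral equations}
The Volterra equation associated with $h$ asks for $\theta\in H^1(0,\tau;L^2(\omega))$ such that $\theta(\tau)=0$ and, for almost every $t\in(0,\tau)$,
\begin{align}\label{volterra}
h(t)=\sigma(0)\theta_t(t)+\int_t^\tau\Big(\sigma(r-t)\theta(r)+\sigma'(r-t)\theta_t(r)\Big)dr.
\end{align}
The variable $x$ is only a parameter here, so a solution defined on all of $\Omega$, as in \cite{GVZ}, restricts to a solution on $\omega$. We extend $\theta$ by zero to $(\tau,T]$. The corresponding measurement is
\[
\langle u,\theta\rangle_{H^1(0,T;L^2(\omega))}=\int_0^\tau\int_\omega(u\theta+u_t\theta_t)\,dx\,dt.
\]

\section{Main results}\label{sec-3}
When $s\in(1/2,1)$ and $\sigma(T)\neq0$, formula \eqref{family} below, divided by $\sigma(T)$, is \cite[Theorem 3.1]{GVZ}.

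\begin{theorem}\label{main}
Let $s\in(0,1)$, $\sigma\in W^{1,\infty}(0,T)$, $f\in L^2(\Omega)$ and $n\in\N$, and let $u$ solve \eqref{heat}. Suppose that $h^{(\tau)}$ is a null control for $\varphi_n$ in time $\tau\in(0,T]$, and that $\theta^{(\tau)}$ solves \eqref{volterra} with $h=h^{(\tau)}$. Then
\begin{align}\label{one}
\obs{\tau}=-e^{-\lambda_n\tau}f_n.
\end{align}
If such a pair is given for every $\tau\in(0,T]$, then
\begin{multline}\label{family}
\sigma(T)f_n=-\sigma(0)\obs{T}-\int_0^T\sigma'(T-\tau)\obs{\tau}\,d\tau\\
-\lambda_n\int_0^T\sigma(T-\tau)\obs{\tau}\,d\tau.
\end{multline}
\end{theorem}

\begin{proof}
Write $h=h^{(\tau)}$ and $\theta=\theta^{(\tau)}$. We insert \eqref{modes}, exchange the order of integration, and use \eqref{volterra} and \eqref{moments}:
\begin{align*}
\int_0^\tau(u_k\theta_k+u_k'\theta_k')\,dr
&=f_k\int_0^\tau e^{-\lambda_kt}\Big[\sigma(0)\theta_k'(t)+\int_t^\tau\big(\sigma(r-t)\theta_k(r)+\sigma'(r-t)\theta_k'(r)\big)dr\Big]dt\\
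&=f_k\int_0^\tau e^{-\lambda_kt}h_k(t)\,dt=-e^{-\lambda_n\tau}f_n\delta_{kn}.
\end{align*}
Since $\theta$ vanishes outside $\omega$, summing over $k$ gives \eqref{one} by Parseval's identity.

By \eqref{one}, the measurements are continuous in $\tau$, however the controls are chosen, and the right-hand side of \eqref{family} equals
\[
f_n\Big(\sigma(0)e^{-\lambda_nT}-\int_0^T\frac{d}{d\tau}\big[\sigma(T-\tau)e^{-\lambda_n\tau}\big]\,d\tau\Big)=\sigma(T)f_n.\qedhere
\]
\end{proof}

The second reconstruction formula, \cite[Theorem 3.2]{GVZ}, follows as well. It does not require $\sigma(T)\ne0$.

\begin{corollary}\label{second}
In the setting of Theorem \ref{main}, let a pair $(h^{(\tau)},\theta^{(\tau)})$ be given for every $\tau\in(0,T]$, and put $c_n=\sigma(T)-\lambda_n\int_0^T\sigma(T-\tau)e^{-\lambda_n\tau}d\tau$. Then
\[
c_nf_n=-\sigma(0)\obs{T}-\int_0^T\sigma'(T-\tau)\obs{\tau}\,d\tau.
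\]
\end{corollary}

\begin{proof}
By \eqref{one}, the last term of \eqref{family}, taken with its sign, equals $(\sigma(T)-c_n)f_n$.
\end{proof}

\section{Control problem: a direct construction}\label{sec-4}
The proof of the reconstruction formula is complete. We now show how the pairs $(h^{(\tau)},\theta^{(\tau)})$ can be obtained by elementary means.

\subsection{Null controls}
We look for a control with separated variables, as is customary in the moment method \cite{FR,Lag}. The time factor cancels one mode after another by adding shifted copies of a signal. This is the device of input shaping \cite{Smi,SS}, applied here infinitely many times. Infinite products of small exponential type were used for related problems of M\"untz type in \cite{LK}. Step 1 below is a crude form of the argument of Li and Yau \cite{LY}. Step 3 is the classical antilocality argument of M.~Riesz; see \cite[Remark 4.2]{GSU}, and \cite{BS} for another elementary treatment.

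\begin{theorem}\label{exist}
Let $s\in(1/2,1)$, and let $\omega$ have nonempty interior. For all $n\in\N$ and $\tau\in(0,T]$, there is a null control for $\varphi_n$ in time $\tau$ of the form $h(x,t)=g(x)q(t)$, with $g\in L^2(\omega)$ and $q\in L^\infty(0,\tau)$.
\end{theorem}

\begin{proof}
\emph{Step 1: growth of the eigenvalues.} The function $\sum_{j\le k}|\widehat\varphi_j|^2$ has integral $k$, and it is at most $1/\pi$ by Bessel's inequality. Its integral over $\{|\xi|>\pi k/4\}$ is therefore at least $k/2$. Consequently
\begin{align}\label{growth}
\lambda_k\ge\frac1k\sum_{j\le k}\int_\R|\xi|^{2s}|\widehat\varphi_j(\xi)|^2d\xi\ge\frac12\Big(\frac{\pi k}{4}\Big)^{2s}.
\end{align}
In particular, the set $E=\{k:\lambda_k=\lambda_n\}$ is finite.

\emph{Step 2: the time factor.} Since $s>1/2$, we can choose $\varepsilon>0$ so that the numbers $d_k=\varepsilon k^{-s-1/2}$ have sum $\tau/2$. Set $b_k=e^{-\lambda_kd_k}$ for $k\notin E$, and $b_k=0$ for $k\in E$. By \eqref{growth}, $\lambda_kd_k\ge ck^{s-1/2}$ for some $c>0$, so $\sum_kb_k<\infty$. Define functions on $\R$ by
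\begin{align}\label{recursion}
q_0=\chi_{(\tau/2,\tau)},\qquad q_k(t)=q_{k-1}(t)-b_k\,q_{k-1}(t+d_k).
\end{align}
They are supported in $[0,\tau]$ and bounded by $B=\prod_j(1+b_j)<\infty$. As $|q_k-q_{k-1}|\le Bb_k$, they converge uniformly to a function $q$. The $k$th step multiplies the Laplace transform by $1-b_ke^{\lambda d_k}$, so
\[
Q(\lambda):=\int_0^\tau e^{-\lambda t}q(t)\,dt=\Big(\int_{\tau/2}^\tau e^{-\lambda t}dt\Big)\prod_{k\ge1}\big(1-b_ke^{\lambda d_k}\big).
\]
Hence $Q(\lambda_k)=0$ for $k\notin E$. At $\lambda=\lambda_n$ no factor vanishes and $\sum_kb_ke^{\lambda_nd_k}<\infty$, so $Q(\lambda_n)\neq0$.

\emph{Step 3: the space factor.} We claim that the functions $\varphi_k$, $k\in E$, are linearly independent on $\omega$. Suppose that a linear combination $\psi$ of them vanishes on a nonempty open interval $I\subset\omega$. For $v\in C_c^\infty(I)$, formula \eqref{form} gives
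\[
0=\lambda_n(\psi,v)_{L^2(\Omega)}=\mathcal F(\psi,v)=-C_s\int_Iv(x)\int_{\Omega\setminus I}\frac{\psi(y)}{|x-y|^{1+2s}}\,dy\,dx.
\]
The inner integral is smooth in $x\in I$, so it vanishes there. Differentiating it $j$ times at a point $x_0\in I$, we obtain
\[
\int_{\Omega\setminus I}\frac{\psi(y)}{|y-x_0|^{1+2s}}\,(y-x_0)^{-j}\,dy=0,\qquad j=0,1,2,\dots
\]
By the Stone--Weierstrass theorem, the polynomials in $(y-x_0)^{-1}$ are dense in $C([-1,1]\setminus I)$. Thus $\psi=0$, which proves the claim.

The Gram matrix of these functions in $L^2(\omega)$ is therefore invertible. So there is $g\in L^2(\omega)$ with $g_k=-e^{-\lambda_n\tau}Q(\lambda_n)^{-1}\delta_{kn}$ for all $k\in E$. For $h=gq$, the left-hand side of \eqref{moments} is $g_kQ(\lambda_k)$. Hence \eqref{moments} holds for $k\in E$ by the choice of $g$, and for $k\notin E$ by Step 2.
\end{proof}

\subsection{Integral equation}
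The following fact is standard, and we include its proof.

\begin{lemma}\label{solvable}
If $\sigma\in W^{1,\infty}(0,T)$ and $\sigma(0)\ne0$, then for every $h\in L^2(0,\tau;L^2(\omega))$ equation \eqref{volterra} has exactly one solution $\theta\in H^1(0,\tau;L^2(\omega))$ with $\theta(\tau)=0$.
\end{lemma}

\begin{proof}
Substituting $\theta(t)=-\int_t^\tau v(r)\,dr$ turns \eqref{volterra} into $\sigma(0)v+Vv=h$, where
\[
(Vv)(t)=\int_t^\tau\kappa(r-t)v(r)\,dr,\qquad \kappa(t)=\sigma'(t)-\int_0^t\sigma(r)\,dr.
\]
On $L^2(0,\tau;L^2(\omega))$, Young's inequality applied to the iterated kernels gives $\|V^m\|\le(\tau\|\kappa\|_\infty)^m/m!$. Hence $\sigma(0)+V$ is invertible by its Neumann series.
\end{proof}

\begin{remark}
Solvability of \eqref{volterra} is asserted in \cite[Lemma 2.5]{GVZ} without the condition $\sigma(0)\ne0$, which appears later, in \cite[Section 5.5]{GVZ}. Some condition is needed. Take $\sigma(t)=\max\{t-T/2,0\}$, for which $\sigma(T)\ne0$, and let $\tau\le T/2$. The right-hand side of \eqref{volterra} is then zero for every $\theta$, whereas a null control is nonzero by \eqref{moments}. Thus, when $\sigma(0)=0$, the existence of $\theta^{(\tau)}$ has to be read as a hypothesis of \cite[Theorem 3.1]{GVZ}. Theorem \ref{main} covers every case in which the functions in that statement exist, whatever the value of $\sigma(0)$.
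\end{remark}

\section{Conclusion}\label{sec-5}
Both reconstruction formulas of \cite{GVZ} are weighted integrals of the identity \eqref{one}. Its proof uses nothing about the fractional Laplacian except an orthonormal basis of eigenfunctions with positive eigenvalues.

If $s\in(1/2,1)$, $\omega$ has nonempty interior and $\sigma(0)\neq0$, Section \ref{sec-4} supplies the required functions for every $n$ and $\tau$, and
\[
f_n=-e^{\lambda_n\tau}\obs{\tau}
\]
recovers each coefficient with one control. This identity concerns exact data. We have not estimated the size of the controls or the effect of noise, and Theorem \ref{exist} does not replace the result of \cite{BH} for general initial states.

\end{document}
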